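# Learning Sparse Ising Models under an Unknown Missing-at-Random Mechanism: A Jump from Logarithmic to Nearly Linear Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ising model with $d$ variables, maximum degree $\Delta\ge3$ and parameters bounded by $\beta$ can be estimated from $O(\log d)$ complete records without its normalization constant. We determine how many records are needed for a small fixed entrywise accuracy when data are missing at random. The mechanism is unknown, and each record is complete with conditional probability at least a fixed $\epsilon\in(0,1)$. If $(\Delta-1)\tanh\beta<1$, the optimal sample size has order $\log d$ and is attained by an imputation estimator. If $(\Delta-1)\tanh\beta>1$, it equals $d$ up to logarithmic factors. The lower bound applies to all estimators, regardless of computing time. It holds for testing a single edge when all other couplings are known, the missing patterns are nested, and 99% of the records are complete.

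## 1 INTRODUCTION

A Markov random field is usually specified through an unnormalized density $\tilde p$. The basic example is the Ising model

$$p(x;\theta)=\frac{\tilde p(x;\theta)}{Z(\theta)},\qquad \tilde p(x;\theta)=\exp\Big(\sum_i\theta_ix_i+\sum_{i<j}\theta_{ij}x_ix_j\Big),\qquad x\in\{\pm1\}^d.$$

Pseudo-likelihood (Besag, 1975), score matching (Hyvärinen, 2005) and noise contrastive estimation (Gutmann and Hyvärinen, 2010) fit unnormalized models without computing $Z(\theta)$. Local methods also have a statistical advantage. For bounded degree and bounded parameters, $O(\log d)$ records determine every parameter to fixed accuracy, far fewer than are needed to learn the distribution itself.

Records are often incomplete. Uehara, Matsuda and Kim (2020) combined estimators for unnormalized models with fractional imputation. Their estimators, FINCE and FISCORE, need no model for a missing at random (MAR) mechanism, and they used the resulting confidence intervals to select a graph. Their theory keeps $d$ fixed.

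In this paper, we ask whether any method retains the logarithmic sample size under an unknown MAR mechanism. For Ising models the answer changes at $(\Delta-1)\tanh\beta=1$, the uniqueness threshold of the $\Delta$-regular tree.

The closest results are those of Hamilton et al. (2017) and Goel et al. (2019), who obtain logarithmic sample size at every $\beta$ when entries are erased independently of the data. Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) allow general MAR mechanisms and estimate the whole distribution; an argument of that type uses order $d\log d$ records here. Robins and Ritov (1997) showed that an unknown MAR mechanism can prevent uniformly consistent estimation when the outcome regression is unrestricted. Our full-data model is instead parametric, sparse and correctly specified. Phase transitions are also known to defeat particular graph estimators (Bento and Montanari, 2009) and to cause computational hardness (Sly, 2010; Risteski and Vuong, 2026). The transition below concerns the information in the data.

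Our contributions, for fixed $\Delta\ge3$, $\beta>0$ and $\epsilon\in(0,1)$, are the following.

- Below the threshold, we give an imputation estimator that attains any fixed entrywise accuracy from $O(\log d)$ records. It covers every MAR mechanism with complete-record probability at least $\epsilon$, including nonmonotone ones.
- Above the threshold, we prove that detecting one edge of a small constant strength requires $d/(\log d)^{O(1)}$ records. Order $d\log d$ records suffice.
- We deduce the same transition for exact graph selection with a small minimum edge strength, and a lower bound on the length of confidence intervals.

## 2 PRELIMINARY

### 2.1 Notations

Throughout, $d\ge3$. Positive constants $c,C$ depend only on $(\Delta,\beta,\epsilon)$ and may change from line to line. The true parameter is $\theta_0$, with density $p_0$ and expectation $\mathrm E_0$.

Parameters are indexed by sets $e\subset[d]$ of size one (fields) or two (couplings). Put $T_e(x)=\prod_{i\in e}x_i$, so that $\tilde p(x;\theta)=\exp\{\theta^\top T(x)\}$. The graph $G(\theta)$ consists of the pairs with nonzero coupling. For a vector $a$, we write $|a|$ for its entrywise absolute value and $a_S$ for its restriction to $S$, padded with zeros. Define

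$$\Theta=\{\theta:\|\theta\|_\infty\le\beta,\ G(\theta)\text{ has maximum degree at most }\Delta\}.$$

Finally, $\mathcal S(K,A,D)$ is the set of vectors with at most $K$ nonzero entries, Euclidean norm at most $A$, and graph of maximum degree at most $D$.

### 2.2 Local Estimation of Unnormalized Models

For a vertex $i$, let $\bar x$ be $x$ with its $i$th entry replaced by $1$. Let the row $\theta_{(i)}\in\mathbb R^d$ have entries $\theta_{ij}$, with $\theta_i$ in position $i$. Then $\mathrm E[x_i\mid x_{-i}]=\tanh(\theta_{(i)}^\top\bar x)$, and the pseudo-likelihood estimating function is

$$z_i(x;w)=\{x_i-\tanh(w^\top\bar x)\}\,\bar x .$$

With complete data and a fixed minimum edge strength, order $\log d$ records are necessary and sufficient for graph selection (Santhanam and Wainwright, 2012). Polynomial-time methods attain this order at every $\beta$ (Bresler et al., 2008; Bresler, 2015; Vuffray et al., 2016).

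### 2.3 Missing Data

A record is $(R,X_R)$, where $X\sim p_0$ and $R\subset[d]$ is the observed set. Records are independent and identically distributed. The mechanism is MAR (Rubin, 1976) if

$$\Pr(R=r\mid X=x)=\pi_r(x_r)\quad\text{for all }r,x.$$

It is missing completely at random (MCAR) if these probabilities do not depend on $x$. Let $\Pi_\epsilon$ be the set of MAR mechanisms with $\pi_{[d]}(x)\ge\epsilon$ for all $x$.

Let $n^*(d,\eta)$ be the least number of records for which some estimator satisfies

$$\Pr(\|\hat\theta-\theta_0\|_\infty\le\eta)\ge2/3\quad\text{for all }(\theta_0,\pi)\in\Theta\times\Pi_\epsilon .$$

## 3 AN IMPUTATION ESTIMATOR WITH SPARSE CORRECTION

### 3.1 Initial Estimator

For each $i$, let $\hat w_i$ minimize the supremum norm of the average of $z_i(x;w)$ over the complete records. Here $w$ ranges over the $i$th rows of elements of $\Theta$. Take the fields from these rows. For each pair, take whichever of $\hat w_{ij},\hat w_{ji}$ is smaller in magnitude. This defines $\hat\theta_p\in\Theta$.

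This estimator is biased, but only a bounded number of its entries have a large bias.

**Lemma 1.** *Let $\beta$ be arbitrary. Suppose $\Pr(R=[d]\mid X)\ge\epsilon$, with or without MAR. There is a constant $B\ge1$, depending only on $(\Delta,\beta,\epsilon)$, such that for $\xi\in(0,1)$ and $n\ge C\xi^{-2}\log(d/\xi)$, with probability at least $1-d^{-2}$,*

$$\hat\theta_p=\theta_0+s^\circ+b,\qquad s^\circ\in\mathcal S(B^2/\xi^2,B,2\Delta),\qquad\|b\|_\infty\le\xi .$$

*The graphs of $s^\circ$ and $b$ lie in $G(\theta_0)\cup G(\hat\theta_p)$. Under MCAR, one can take $s^\circ=0$.*

### 3.2 Correction by Fractional Imputation

Algorithm 1 searches for a sparse correction after which no further small set of entries can be changed to raise the observed likelihood appreciably. For tuning constants $\xi$ and $K$, put

$$\mathcal S_1=\mathcal S(B^2/\xi^2,B,2\Delta),\qquad\mathcal S_2=\mathcal S(K,2B,4\Delta).$$

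**Algorithm 1** (input: $2n$ records).

1. Compute $\hat\theta_p$ from the first $n$ records.
2. For each remaining record $l$, draw $m$ independent completions $x^{(l,1)},\dots,x^{(l,m)}$ from its conditional distribution under $\hat\theta_p$. Draw $m$ independent noise samples $y^{(1)},\dots,y^{(m)}$ from $p(\cdot\,;\hat\theta_p)$.
3. Define
$$M(s)=\frac1n\sum_{l=1}^n\log\Big\{\frac1m\sum_{k=1}^me^{s^\top T(x^{(l,k)})}\Big\}-\log\Big\{\frac1m\sum_{k=1}^me^{s^\top T(y^{(k)})}\Big\}.$$
4. Return $\hat\theta=\hat\theta_p+\hat s$, where $\hat s$ minimizes $\max_{s'\in\mathcal S_2}\{M(s+s')-M(s)\}$ over $s\in\mathcal S_1$.

**Remark 3.1 (Relation to FINCE).** The function $M$ is a Monte Carlo likelihood (Geyer, 1994). Its gradient uses the fractional weights of Kim (2011), and corresponds to FINCE with generator $x\log x$. The new part is the search in Step 4.

**Remark 3.2 (Computation).** For fixed accuracy, all searches can be restricted to grids of size $d^{O(1)}$, since the criteria are Lipschitz. Below the threshold, the draws can be generated one spin at a time, to inverse-polynomial accuracy, by the correlation-decay algorithm (Weitz, 2006; Zhang et al., 2011). The running time is then polynomial, though its exponent is too large for practical use.

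## 4 SAMPLE COMPLEXITY AND GRAPH SELECTION

We first state the main result. All proofs are in the Appendix.

**Theorem 1.** *Fix $\Delta\ge3$, $\beta>0$ and $\epsilon\in(0,1)$. There is $\eta_0>0$, depending only on these, such that the following hold for $0<\eta\le\eta_0$ and all sufficiently large $d$.*

*(a) If $(\Delta-1)\tanh\beta<1$, then*
$$c\log d\le n^*(d,\eta)\le(2/\eta)^C\log d.$$

*(b) If $(\Delta-1)\tanh\beta>1$, then*
$$\frac d{(\log d)^C}\le n^*(d,\eta)\le C\eta^{-2}d\log(d/\eta).$$

The upper bound in (a) is attained by Algorithm 1.

**Theorem 2.** *Assume $(\Delta-1)\tanh\beta<1$ and let $\eta\in(0,1)$. There are $\xi,K,C_\eta$, depending only on $(\Delta,\beta,\epsilon,\eta)$, with the following property. If $n\ge(2/\eta)^C\log d$ and $m\ge C_\eta\log(nd)$, then for every $(\theta_0,\pi)\in\Theta\times\Pi_\epsilon$,*

$$\Pr(\|\hat\theta-\theta_0\|_\infty\le\eta)\ge1-1/d .$$

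**Corollary 1.** *Let $\theta_0\in\Theta$ and $\pi\in\Pi_\epsilon$, and suppose all nonzero couplings have magnitude at least a fixed $\alpha\in(0,1)$.*

*(a) At every $\beta$, $O(\log d)$ records determine the graph up to $9B^2/\alpha^2$ wrongly classified pairs, with probability at least $1-1/d$.*

*(b) Below the threshold, $O(\log d)$ records determine it exactly, with the same probability.*

*(c) Above the threshold, if $\alpha$ is small enough and $d$ is large, exact recovery with worst-case probability $2/3$ requires $d/(\log d)^C$ records.*

**Remark 4.1 (Known mechanisms).** Under MCAR, Lemma 1 gives logarithmic sample size at every $\beta$. The same holds for any known $\pi\in\Pi_\epsilon$: keep each complete record with probability $\epsilon/\pi_{[d]}(x)$. The jump in Theorem 1 is therefore the cost of not knowing the mechanism.

## 5 LOWER BOUND FOR A SINGLE EDGE

**Theorem 3.** *Fix $\Delta\ge3$ and $\epsilon\in(0,1)$, and assume $(\Delta-1)\tanh\beta>1$. There are constants $0<\alpha_0\le J\le\beta$ such that, for all sufficiently large $d$, there exist vertices $v,v'$ and two finite families*

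$$(\theta^{\omega,0},\pi^0),\qquad(\theta^{\omega,1},\pi^{\omega,1})$$

*in $\Theta\times\Pi_\epsilon$, indexed by $\omega$, with these properties.*

1. *The couplings do not depend on $\omega$, and the nonzero ones have magnitude at least $\alpha_0$.*
2. *The vectors $\theta^{\omega,0}$ and $\theta^{\omega,1}$ differ only in $\theta_{vv'}$, which equals $0$ and $J$ respectively.*
3. *All mechanisms use the same three nested patterns, and $\pi^0$ is MCAR.*
4. *For uniformly random $\omega$ and $n\le d/(\log d)^C$, the two laws of $n$ records are within $1/d$ in total variation.*

The construction uses large groups of spins, each of which shares a common sign, called its phase. Many always-observed spins carry weak information about the relative phases of consecutive groups. The direction of each weak signal is set by a tiny unknown field. The mechanism can add the signals with the correct signs, and so select on the phases while remaining MAR. This selection cancels the visible effect of the edge $vv'$. To notice it, the statistician must learn about the tiny fields, which takes nearly $d$ records.

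**Corollary 2.** *In the setting of Theorem 3, let $n\le d/(\log d)^C$. Consider any confidence interval for $\theta_{vv'}$ with 95% coverage over $\Theta\times\Pi_\epsilon$. Under some MCAR law in this class, its length is at least $J$ with probability at least $0.9-1/d$.*

**Remark 5.1 (Ignorability).** The parameter space is the product $\Theta\times\Pi_\epsilon$, so the mechanism is ignorable for the likelihood. Only the prior used in the lower bound links $\theta$ and $\pi$, as in Robins and Ritov (1997).

## 6 CONCLUSION

For bounded-degree Ising models with complete-record probability bounded below, an unknown MAR mechanism preserves the logarithmic sample size below the uniqueness threshold. Above it, estimating one coupling can require nearly as many records as there are variables.

We have not settled the critical case, the optimal power of $\eta$ in Theorem 1(a), or the logarithmic factors in Theorem 1(b). Continuous unnormalized models and mechanisms without complete records are also outside our results.

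## APPENDIX A: PROOF

We repeatedly use the following fact. If $\sum_{e\ni i}|\theta_e|\le C$ for all $i$, then each spin takes either value with conditional probability at least $c$, given the others. Comparison with the uniform distribution therefore gives

$$\mathrm E_\theta(a^\top\bar x)^2\ge c\|a\|_2^2\tag{1}$$

whenever $a\in\mathbb R^d$ has at most $C$ nonzero entries.

### A.1 Proof of Lemma 1

Let $g$ be the law of a complete record, so that $\epsilon\le g/p_0\le1/\epsilon$. Fix $i$, let $w_0$ be the true row, and let $w$ be another admissible row. The derivative of $\tanh$ is bounded below on the relevant interval. By (1),

$$(w_0-w)^\top\mathrm E_g[z_i(x;w)-z_i(x;w_0)]\ge c\,\mathrm E_g\{(w_0-w)^\top\bar x\}^2\ge c\|w-w_0\|_2^2.$$

Since $w-w_0$ has at most $2\Delta+1$ nonzero entries,

$$\|w-w_0\|_\infty\le C\|\mathrm E_g[z_i(x;w)-z_i(x;w_0)]\|_\infty.\tag{2}$$

Put $\nu_i=\|\mathrm E_gz_i(x;w_0)\|_\infty$, and let $\phi_i$ be a coordinate of $z_i(x;w_0)$ attaining this norm. The function $\phi_i$ depends on at most $\Delta+2$ spins. It satisfies $\mathrm E_0\phi_i^2\le1$ and $\mathrm E_0[\phi_i\mid x_{-i}]=0$. Hence $\mathrm E_0\phi_i\phi_j=0$ unless $\phi_i$ depends on $x_j$, and the Gram matrix of the $\phi_i$ has operator norm at most $\Delta+2$. It follows that

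$$\sum_i\nu_i^2=\sum_i\{\mathrm E_0[\phi_i\,g/p_0]\}^2\le(\Delta+2)\,\mathrm E_0(g/p_0)^2\le(\Delta+2)/\epsilon.\tag{3}$$

The admissible rows have a $c\xi$-net in $\ell_1$ of size $(Cd/\xi)^{\Delta+1}$. By Hoeffding's inequality, with probability at least $1-d^{-2}$, at least $\epsilon n/2$ records are complete and all the averages of $z_i(x;w)$ are uniformly within $c\xi$ of their means. For small enough $c$, (2) gives $\|\hat w_i-w_0\|_\infty\le C\nu_i+\xi/2$.

Thus $D=\hat\theta_p-\theta_0$ satisfies $|D_e|\le C\max_{i\in e}\nu_i+\xi/2$, and its graph has degree at most $2\Delta$. Let $s^\circ$ consist of the entries with $|D_e|>\xi$, and let $b=D-s^\circ$. Each entry of $s^\circ$ has magnitude at most $2C\max_{i\in e}\nu_i$. By (3), $\|s^\circ\|_2\le B$ for a constant $B$, so there are at most $B^2/\xi^2$ such entries. Under MCAR all $\nu_i$ vanish. ∎

### A.2 A Local Inequality for the Observed Likelihood

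Let $\ell(\theta)=\mathrm E\log p(X_R;\theta)$. The expectation is under the true law of a record, and $\theta$ need not belong to $\Theta$.

**Lemma 2.** *Assume $(\Delta-1)\tanh\beta<1$ and $\pi\in\Pi_\epsilon$. There are positive constants $t_0,\gamma,c_1,C_1$, depending only on $(\Delta,\beta,\epsilon)$, with the following property. Let $H\supset G(\theta_0)$ have degree at most $6\Delta$. Let $a,b$ have graphs in $H$, with $\|a\|_2\le2B$ and $\|b\|_\infty\le t_0/2$.*

*Then there is a symmetric nonnegative matrix $\Gamma$, indexed by the vertices and edges of $H$ and vanishing between different components, such that*

$$\max_e\sum_f\Gamma_{ef}\exp\{\gamma\operatorname{dist}_H(e,f)\}\le C_1\tag{4}$$

*and, for every index set $S$,*

$$\ell(\theta_0+a_{S^c}+b)-\ell(\theta_0+a+b)\ge c_1\|a_S\|_2^2-|a_S|^\top\Gamma\,(|a_{S^c}|+|b|).\tag{5}$$

**Proof.** *Curvature.* Under MAR, $\sum_{r,x_r}\pi_r(x_r)p(x_r;\theta)=1$ for every $\theta$. Therefore

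$$\ell(\theta_0)-\ell(\theta)=\sum_{r,x_r}\pi_r(x_r)\Big\{p_0(x_r)\log\frac{p_0(x_r)}{p(x_r;\theta)}-p_0(x_r)+p(x_r;\theta)\Big\}.$$

Every summand is nonnegative. Keeping only $r=[d]$ bounds the sum below by $\epsilon\,\mathrm{KL}(p_0\|p_\theta)$. For $s=a_S$,

$$\mathrm{KL}(p_0\|p_{\theta_0+s})=\int_0^1(1-t)\operatorname{var}_{\theta_0+ts}(s^\top T)\,dt.$$

A proper coloring of $H$ gives an independent set $I$ with $\sum_{i\in I}\|s_{(i)}\|_2^2\ge\|s\|_2^2/(6\Delta+1)$. Given the other spins, those in $I$ are independent with variances at least $c$. By (1), the variance in the integral is at least $c\sum_{i\in I}\|s_{(i)}\|_2^2$. Hence

$$\ell(\theta_0)-\ell(\theta_0+a_S)\ge c_1\|a_S\|_2^2.\tag{6}$$

*Influences.* For an Ising model with arbitrary fields, put
$$I_{ij}=\tfrac12\{\mathrm E[x_j\mid x_i=1]-\mathrm E[x_j\mid x_i=-1]\}.$$
We use the known self-avoiding walk bound (Weitz, 2006; Chen et al., 2020)

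$$|I_{ij}|\le\sum_{P:i\to j}\ \prod_{e\in P}\tanh|\theta_e|,\tag{7}$$

and include its short proof. Given $x_i$, the other spins form an Ising model without $i$, with an extra field $\theta_{ik}x_i$ at each neighbor $k$. Reverse these extra fields one at a time. Reversal at $k$ changes $\mathrm Ex_k$ by at most $2\tanh|\theta_{ik}|$. It changes $\mathrm Ex_j$ by the change in $\mathrm Ex_k$ times the influence of $k$ on $j$ in the smaller model. Induction on the number of vertices proves (7). The bound persists under conditioning, which only deletes vertices and changes fields.

*Summation over walks.* Let $F$ be the set of edges with $|a_e|>t_0/2$, so that $|F|\le16B^2/t_0^2$. Assign weight $1$ to edges of $F$, weight $\tanh\beta+t_0$ to the other edges of $G(\theta_0)$, and weight $t_0$ to the remaining edges of $H$. These weights dominate $\tanh|\theta_e|$ throughout the rectangle

$$\theta=\theta_0+t\,a_S+t'(a_{S^c}+b),\qquad t,t'\in[0,1].\tag{8}$$

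Let $W_{ij}$ be the total weight of self-avoiding walks from $i$ to $j$, with $W_{ii}=1$.

Choose $\gamma,t_0$ so that $(\Delta-1)e^\gamma(\tanh\beta+t_0)<1$, and multiply every edge weight by $e^\gamma$. The self-avoiding walks from a given vertex that use only edges of the second kind then have total weight at most a constant $A$. Decrease $t_0$ until $6\Delta e^\gamma t_0A\le1/2$. Cutting at edges of the third kind shows that walks avoiding $F$ have total weight at most $2A$. A self-avoiding walk uses at most $|F|$ edges of $F$, and cutting at these gives

$$\sum_jW_{ij}e^{\gamma\operatorname{dist}_H(i,j)}\le2A\sum_{l=0}^{|F|}(12\Delta e^\gamma A)^l\le C.$$

Thus $\Gamma_{ef}=4\sum_{i\in e,\,j\in f}W_{ij}$ satisfies (4).

*The cross term.* Let $e,f$ be disjoint, and change the conditioned value of one spin $i\in e$. Coupling the spins of $f$ in turn and using (7) shows that the law of $x_f$ changes by at most $\sum_{j\in f}W_{ij}$ in total variation. Hence $|\operatorname{cov}(T_e,T_f)|\le\Gamma_{ef}/2$ on (8), under any conditioning. This bound is trivial if $e$ and $f$ overlap.

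Since $\nabla^2\ell(\theta)=\mathrm E[\operatorname{cov}_\theta(T\mid X_R)]-\operatorname{cov}_\theta(T)$, the Hessian entries indexed by $H$ are bounded by $\Gamma$. Integrating the mixed derivative over (8) and applying (6) proves (5). ∎

### A.3 Proof of Theorem 2

Work on the event of Lemma 1, with $\xi\le\min(\eta,t_0)/2$. For $s\in\mathcal S_1$, define the population gain

$$\mathcal G(s)=\max_{s'\in\mathcal S_2}\{\ell(\hat\theta_p+s+s')-\ell(\hat\theta_p+s)\}.$$

*One candidate has small gain.* We have $\hat\theta_p-s^\circ=\theta_0+b$. Apply (5) with $a=s'$ and $S$ the set of all indices. As $\|s'\|_1\le2B\sqrt K$,

$$\mathcal G(-s^\circ)\le2BC_1\sqrt K\,\xi.\tag{9}$$

*Every inaccurate candidate has large gain.* Suppose $\|\hat\theta_p+s-\theta_0\|_\infty>\eta$. Put $a=s^\circ+s$ and $H=G(\theta_0)\cup G(\hat\theta_p)\cup G(s)$, which has degree at most $4\Delta$. Then $\|a\|_2\le2B$, and $|a_{e_0}|\ge\eta/2$ for some $e_0$.

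Fix a vertex $o\in e_0$. Let $A_l$ be the set of vertices and edges of $H$ at distance $l$ from $o$, and put $E_j=\sum_{l\le j}\|a_{A_l}\|_2^2$. For a constant $\kappa\in(0,\gamma]$, choose $j\ge0$ to maximize $E_je^{-\kappa j}$, and let $S=\bigcup_{l\le j}A_l$. Then

$$\eta^2/4\le E_0\le E_je^{-\kappa j}\le4B^2e^{-\kappa j}.$$

Consequently

$$|S|\le(4\Delta+1)^{j+1}\le K:=(4\Delta+1)^{1+\kappa^{-1}\log(16B^2/\eta^2)},$$

and $-a_S\in\mathcal S_2$.

For $l\ge1$, the choice of $j$ gives $\|a_{A_{j+l}}\|_2^2\le(e^{\kappa l}-1)E_j$. By (4), the block of $\Gamma$ between $S$ and $A_{j+l}$ has row and column sums at most $C_1e^{-\gamma(l-1)}$. The same bound holds for its operator norm. Thus

$$|a_S|^\top\Gamma|a_{S^c}|\le C_1E_j\sum_{l\ge1}e^{-\gamma(l-1)}\sqrt{e^{\kappa l}-1}\le C\sqrt\kappa\,E_j.$$

Fix $\kappa$, independently of $\eta$, so that $C\sqrt\kappa\le c_1/2$. Then (5) yields

$$\mathcal G(s)\ge c_1\eta^2/8-2BC_1\sqrt K\,\xi.\tag{10}$$

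Take $\xi=c\eta^2/\sqrt K$ with $c$ small enough that $2BC_1\sqrt K\xi\le c_1\eta^2/32$. The bounds (9) and (10) are then separated by $c_1\eta^2/16$. Both $K$ and $1/\xi$ are at most $(2/\eta)^C$.

*Sampling error.* It remains to show that $M(s)$ is within $c_1\eta^2/100$ of $\ell(\hat\theta_p+s)-\ell(\hat\theta_p)$, uniformly over $\mathcal S_1+\mathcal S_2$. These vectors have at most $K'=K+B^2/\xi^2$ nonzero entries and $\ell_1$ norm at most $L=3B\sqrt{K'}$. They have a $c\eta^2$-net in $\ell_1$ whose log-cardinality is at most $(2/\eta)^C\log d$.

Replacing the averages over $k$ by their conditional expectations turns $M(s)$ into the average, over the second half of the sample, of

$$\log\{p(X_R;\hat\theta_p+s)/p(X_R;\hat\theta_p)\}.$$

These terms are independent given $\hat\theta_p$, bounded by $2L$, and 2-Lipschitz in $s$ for the $\ell_1$ norm. Hoeffding's inequality on the net gives half the required accuracy, with failure probability at most $d^{-2}$, once $n\ge(2/\eta)^C\log d$.

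The Monte Carlo summands lie in $[e^{-L},e^L]$, and $M$ is also 2-Lipschitz. A second application of Hoeffding's inequality gives the other half, with failure probability at most $d^{-2}$, once $m\ge C_\eta\log(nd)$. The total failure probability is at most $3d^{-2}\le1/d$. ∎

### A.4 Proof of Theorem 3

We may lower $\beta$ slightly so that $e^{-2\beta}$ is rational. Let $k=\lceil C_2\log d\rceil$ for a large constant $C_2$.

**Step 1: groups of spins with a common phase.** We use the following case of Cai et al. (2016, Lemma 9 with Definitions 6 and 7), which builds on Sly (2010).

> Suppose $(\Delta-1)\tanh\beta>1$. There are $-1<\mu_-<\mu_+<1$ such that, for all $t$ and $\varepsilon'>0$, there is a graph with $\mathrm{poly}(t,1/\varepsilon')$ vertices, maximum degree at most $\Delta$, and $t$ terminals of degree at most $\Delta-1$, with the following property. In the model with zero fields and couplings $-\beta$, configurations can be labelled $\pm$ so that each label has probability at least $(1-\varepsilon')/2$. Given the label, the law of the terminals is pointwise within a factor $1\pm\varepsilon'$ of the law $Q_\pm$ of independent spins with mean $\mu_\pm$.

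Each spin has mean zero, so letting $\varepsilon'\to0$ gives $\mu_+=-\mu_-=:\mu$. Take $t=4k$, and fix $\varepsilon'$ so that the terminal law is within a factor $1\pm\mu/10$ of $(Q_++Q_-)/2$. Call this graph a *block*.

Given its terminal spins $\sigma$, assign the block an auxiliary random *phase* $y$, with probability $Q_y(\sigma)/\{Q_+(\sigma)+Q_-(\sigma)\}$. The joint law of $(\sigma,y)$ is exactly invariant under a global sign change. It is within a factor $1\pm\mu/10$ of $Q_y(\sigma)/2$.

Split the terminals into left, right, upper and lower *ports* of size $k$. A *chain* consists of $k+N/k$ blocks, where $N\le d$ is a multiple of $k$. Each right port is matched to the next left port by edges of coupling $\beta$. We introduce three variables for a chain:

- $y$ is the phase of its first block;
- $x_\star$ is one fixed spin in the left port of that block;
- $w$ collects the $N$ upper and $N$ lower terminal spins of its last $N/k$ blocks.

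Put $\Lambda=(1+\mu/10)/(1-\mu/10)$, so that $\Lambda-1\le\mu/4$ and $\Lambda^2\le2$. Given all phases and all other terminals, an unmatched port has law within a factor $\Lambda$ of the product law for its phase. This has three consequences, once $C_2$ is large.

(i) *All phases in a chain agree, except with probability $d^{-10}$.* Delete one matching. The two parts are independent and sign-symmetric, so the two adjacent phases are independent and uniform. Restoring the matching multiplies the weight by $\prod_j(1+\sigma_j\sigma'_j\tanh\beta)$. The probability that these phases disagree is therefore at most

$$\Lambda^4\Big(\frac{1-\mu^2\tanh\beta}{1+\mu^2\tanh\beta}\Big)^k.$$

Sum over the matchings.

(ii) *For two independent chains, except with probability $3d^{-10}$,*

$$yy'\sum_{j=1}^Nw_j^{\rm lower}\,w_j'^{\,\rm upper}\ge\mu^2N/2.$$

Apply Hoeffding's inequality to each pair of ports, at the cost of a factor $\Lambda^2$, and then use (i).

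(iii) *The law of $(x_\star,y,w)$ is within $2d^{-10}$, in total variation, of that of $(y\psi,y,y\bar w)$. Here $y,\psi,\bar w$ are independent, $y$ is uniform, and $\mu_1:=\mathrm E\psi\ge\mu/2$.*

To see this, condition on all phases being $+$. Read the left and right ports of the first $k$ blocks from right to left. Together with $w$ as initial state, they form a Markov chain. The transition laws from the right port of a block to its left port are within a factor $\Lambda^2\le2$ of each other. Each block thus contracts total variation by $1/2$, so $(x_\star,w)$ is within $2^{-k}$ of the product of its marginals. The first left port is unmatched, so the mean of $x_\star$ is at least $\mu-(\Lambda-1)$. Sign symmetry and (i) finish the argument.

**Step 2: a weak three-spin interaction.** Auxiliary spins can encode parity constraints; see Bogdanov et al. (2008) for related constructions. We need an exactly symmetric version of degree three.

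Attach each of three roots $x_1,x_2,x_3$ by one edge to the top of its own binary tree with four leaves. Give all these edges coupling $\beta$. Index the leaves of each tree by the group

$$\mathcal K=\{\sigma\in\{\pm1\}^3:\sigma_1\sigma_2\sigma_3=1\},$$

with sibling pairs being the cosets of a fixed subgroup of order two. For each $\sigma\in\mathcal K$, add a center with field $h$. Join it to leaf $\sigma$ of tree $a$ with coupling $\alpha_1\sigma_a$, for $a=1,2,3$. All other fields are zero.

Let $F(x_1,x_2,x_3;h)$ be the weight summed over the 25 non-root spins. For $g\in\mathcal K$, multiply the spins of tree $a$ and its root by $g_a$, and relabel $\sigma$ as $\sigma g$. This preserves the weight, so $F$ depends on the roots only through their product. Also $F(-x;-h)=F(x;h)$. Hence

$$F(x;h)=A(h)\{1+\delta(h)x_1x_2x_3\},\tag{11}$$

where $A$ is even and $\delta$ is odd.

We check that $\delta'(0)\ne0$. Let $l_{a\sigma}$ be the leaf spins and $S_\sigma=\sum_a\sigma_al_{a\sigma}$. Summing out the centers gives a factor proportional to $\prod_\sigma\cosh(\alpha_1S_\sigma+h)$. Its derivative at $h=0$ is

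$$\alpha_1\sum_\sigma S_\sigma-\frac{\alpha_1^3}3\sum_\sigma S_\sigma^3+\frac{\alpha_1^3}2\sum_{\sigma,\sigma'}S_\sigma S_{\sigma'}^2+O(\alpha_1^5).$$

Multiply by $x_1x_2x_3$ and average over the three independent trees with uniform roots. Among the displayed terms, only monomials with one leaf from each tree contribute, each with a factor $\tanh^9\beta$. The double sum contributes zero because $\sum_\sigma\sigma_a=0$. Thus

$$\delta'(0)=-8\alpha_1^3\tanh^9\beta+O(\alpha_1^5).$$

Fix $\alpha_1\in(0,\beta]$ for which this is nonzero, and call the resulting graph a *link*.

**Step 3: the two hypotheses.** Take chains $0,\dots,k$. For $1\le i\le k$ and $1\le j\le N$, add a link whose roots are the $j$th lower terminal of chain $i-1$, the $j$th upper terminal of chain $i$, and a new spin $u_{ij}$. Its centers have field $\omega_{ij}h$, where $\omega_{ij}\in\{\pm1\}$. We call the links with first index $i$ the $i$th *layer*.

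Choose $N$ as large as $d$ vertices allow, and leave the remaining vertices isolated. Blocks have size $(\log d)^{O(1)}$, so $N\ge d/(\log d)^C$. For a large constant $C_3$, choose $h$ with

$$\delta:=\delta(h)=\sqrt{C_3\log d/N},\qquad|h|\le C\delta.$$

For large $d$, this defines $\theta^{\omega,0}\in\Theta$.

Summing (11) over $u_{ij}$ gives a constant. Hence the chains remain independent, with the law from Step 1. Given the chains, the links are independent and

$$\mathrm E[u_{ij}\mid\text{chains}]=\delta\,\omega_{ij}\,w^{\rm lower}_{i-1,j}\,w^{\rm upper}_{i,j}.\tag{12}$$

By (ii) and Hoeffding's inequality, except with probability $d^{-8}$,

$$\hat\chi_\omega(u):=\prod_{i=1}^k\operatorname{sign}\Big(\sum_j\omega_{ij}u_{ij}\Big)=\prod_{i=1}^ky_{i-1}y_i=y_0y_k=:\chi,\tag{13}$$

with the convention $\operatorname{sign}(0)=1$.

Let $v,v'$ be the starred vertices of chains $0$ and $k$, and put $\zeta=x_vx_{v'}$. Both vertices have degree at most $\Delta-1$. Obtain $\theta^{\omega,1}$ by adding the coupling $J=\operatorname{artanh}\tau$ between them. Since $\zeta$ has mean zero under $\theta^{\omega,0}$,

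$$p(x;\theta^{\omega,1})=p(x;\theta^{\omega,0})(1+\tau\zeta).$$

The three patterns reveal $u$, then $(u,x_v,x_{v'})$, and then everything. Give them probabilities $1-\rho_1$, $\rho_1-\rho_2$ and $\rho_2$. Fix $\epsilon<q_2<q_1<1$. Under $\pi^0$, let $\rho_1=q_1$ and $\rho_2=q_2$. Under $\pi^{\omega,1}$, let

$$\rho_1=\frac{q_1}{1-\tau^2}\Big(1-\frac{\tau\hat\chi_\omega(u)}{\mu_1^2}\Big),\qquad\rho_2=\frac{q_2}{1+\tau\zeta}.$$

Since $\mu_1\ge\mu/2$, a small constant $\tau>0$ ensures $J\le\beta$ and $\epsilon\le\rho_2\le\rho_1\le1$ everywhere. The probability of each pattern depends only on spins that it reveals, so the mechanism is exactly MAR. Properties 1–3 hold with $\alpha_0=\min(\alpha_1,J)$.

**Step 4: the hypotheses differ only through hidden parities.** Under either hypothesis, the probability of the complete record $x$ is exactly $q_2\,p(x;\theta^{\omega,0})$.

In the probabilities of incomplete records, replace $\hat\chi_\omega(u)$ by $\chi$. Then replace the law of $(x_\star,y,w)$ in each chain by the law in (iii). The weights relative to $p(\cdot\,;\theta^{\omega,0})$ are at most $2$, so these changes alter the law of a record by at most $Cd^{-8}$. We work with the modified laws.

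Before weighting, $(\zeta,\chi)$ now has law $(1+\mu_1^2\zeta\chi)/4$. Under hypothesis 1, the probability that $v,v'$ are revealed with a given value of $\zeta$ is

$$\sum_{\chi=\pm1}\frac{1+\mu_1^2\zeta\chi}4\,(1+\tau\zeta)\,\frac{q_1}{1-\tau^2}\Big(1-\frac{\tau\chi}{\mu_1^2}\Big)=\frac{q_1}2.$$

Thus, under both hypotheses, the smallest pattern has probability $1-q_1$. The middle pattern with a given $\zeta$ has probability $(q_1-q_2)/2$. In particular, the modified laws have total mass one.

For an incomplete record, put $g_i=y_{i-1}y_i$ and $a_{ij}=\bar w^{\rm lower}_{i-1,j}\bar w^{\rm upper}_{i,j}$. The weights involve only the pattern, $\zeta$ and $\chi$. Hence the following hold under both hypotheses.

- The spin $x_v$ is uniform, and the array $a$ has a fixed law. They are independent of each other and of the pattern, $\zeta$ and $g$.
- Given the pattern, $\zeta$ and $\chi$, the vector $g$ is uniform subject to $\prod_ig_i=\chi$.
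- By (12), given all these variables, the $u_{ij}$ are independent with means $\delta\,\omega_{ij}g_ia_{ij}$.

Define the *header* of a complete record to be its pattern and all spins of the chains and isolated vertices. The header of an incomplete record consists of its pattern, the array $a$, and $(x_v,x_{v'})$ if revealed. Headers have the same law under both hypotheses, and they are independent of $\omega$. Condition on all $n$ headers.

Let $V$ consist of the remaining observed spins, all of which lie in links. Let $\boldsymbol\chi$ be the vector of parities of the incomplete records. Let $P_{\boldsymbol\chi}$ be the law of $V$ given $\boldsymbol\chi$, with $\omega$ uniform. This law does not depend on the hypothesis. It therefore suffices to show that every $P_{\boldsymbol\chi}$ is close to the uniform average $\bar P$.

Reversing all $u_{1j}$ in one incomplete record reverses its parity and preserves $\bar P$. So all the divergences $\mathrm{KL}(P_{\boldsymbol\chi}\|\bar P)$ are equal, and

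$$\mathrm{KL}(P_{\boldsymbol\chi}\|\bar P)=I(\boldsymbol\chi;V),\tag{14}$$

where the mutual information is computed with $\boldsymbol\chi$ uniform.

**Step 5: the parities are hidden.** We use the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020).

Given $\omega$ and all the vectors $g$, the observation of link $(i,j)$ in record $l$ is an independent noisy function of one input bit. This bit is $\omega_{ij}$ for a complete record and $\omega_{ij}g_{li}$ for an incomplete one. The two possible output laws $P_\pm$ have ratio between $e^{-C\delta}$ and $e^{C\delta}$, because $|h|\le C\delta$. Hence

$$\sum\frac{(P_+-P_-)^2}{\min(P_+,P_-)}\le\lambda:=C\delta^2.$$

Write $\mathsf H$ for entropy. Differentiating twice shows that
$$t\mapsto\lambda\mathsf H(\mathrm{Bernoulli}(t))-\mathsf H(tP_++(1-t)P_-)$$
is concave. By Jensen's inequality, given the other outputs, this output carries at most $\lambda$ times as much information about $\boldsymbol\chi$ as its input does. An observation that reveals the input with probability $\lambda$, and otherwise erases it, carries exactly that much. Replacing the outputs one at a time gives

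$$I(\boldsymbol\chi;V)\le I(\boldsymbol\chi;\tilde V),$$

where $\tilde V$ reveals each input independently with probability $\lambda$.

Call layer $i$ *private* for record $l$ if no link $(i,j)$ has its input revealed both in record $l$ and in another record. A layer fails to be private with probability at most $nN\lambda^2$. This is at most $1/2$ when $n\le cN/(\log d)^2$. Different layers are independent. Thus every record has a private layer, except with probability $n2^{-k}$.

Suppose layer $i$ is private for an incomplete record $l$. Reverse $g_{li}$ together with those $\omega_{ij}$ whose inputs are revealed in that record. This preserves the uniform prior and every revealed value, and it reverses only $\chi_l$. So if every record has a private layer, $\boldsymbol\chi$ is uniform given $\tilde V$. Consequently

$$I(\boldsymbol\chi;V)\le n^22^{-k}.$$

By (14) and Pinsker's inequality, the two original laws of $n$ records are within

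$$Cnd^{-8}+\sqrt{2n^22^{-k}}\le1/d$$

for large $d$, whenever $n\le cN/(\log d)^2$. Since $N\ge d/(\log d)^C$, property 4 follows. ∎

### A.5 Proof of Theorem 1 and the Corollaries

The upper bound in Theorem 1(a) is Theorem 2. For the lower bound, take $\eta_0<\beta/2$ and complete data. An estimator of accuracy $\eta$ then recovers graphs with couplings $\pm\beta$, which requires $c\log d$ records (Santhanam and Wainwright, 2012).

For the lower bound in (b), take $\eta_0<J/2$. Comparing $\hat\theta_{vv'}$ with $J/2$ would distinguish the two families of Theorem 3 with both error probabilities at most $1/3$. This contradicts property 4.

The upper bound in (b) is a standard sieve argument. Suppose $\theta\in\Theta$ and $\|\theta-\theta_0\|_\infty>\eta$. By (2) with $g=p_0$, some coordinate of some $z_i(x;\theta_{(i)})$ has absolute mean at least $c\eta$ under $p_0$. It has mean zero under $p_\theta$ and is bounded by $2$. The two full-data laws thus have total variation distance at least $c\eta$, and squared Hellinger distance at least $c\eta^2$. Keeping only complete records shows that the two laws of a record have Hellinger affinity at most $1-c\epsilon\eta^2$.

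Maximize the observed likelihood over the points of $\Theta$ whose entries are multiples of $1/(nd)$. There are at most $\exp\{Cd\log(nd)\}$ such points. Rounding $\theta_0$ toward zero changes the total log-likelihood by at most $C$. Markov's inequality for the square root of the likelihood ratio then bounds the probability of error greater than $\eta$ by

$$\exp\{Cd\log(nd)-cn\eta^2\}.$$

This is at most $1/3$ for $n=\lceil C\eta^{-2}d\log(d/\eta)\rceil$ with $C$ large.

For Corollary 1(a) and (b), apply Lemma 1 with $\xi=\alpha/3$ and Theorem 2 with $\eta=\alpha/3$, and keep the estimated couplings of magnitude above $\alpha/2$. Part (c) follows from Theorem 3 when $\alpha\le\alpha_0$.

For Corollary 2, consider the mixture under hypothesis 0. The interval contains $0$ with probability at least $0.95$. By property 4, it contains $J$ with probability at least $0.95-1/d$. It therefore contains both with probability at least $0.9-1/d$, and the same holds for at least one value of $\omega$. ∎
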